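# How Many Clients and Stages Does Federated Learning Need? A log log κ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage federated methods use local steps to reach an error floor set by client heterogeneity, and then switch to a centralized method. We determine the cost of reaching the floor when only some clients are contacted and the heterogeneity $\zeta^2$ is a mean square over clients. For $\mu$-strongly convex losses with condition number $\kappa$, the best error after $R$ rounds with cohorts of fixed size grows as $\kappa^{1/(2^R-1)}\zeta^2/\mu$. No fixed number of rounds reaches the floor $\zeta^2/\mu$, and FedAvg attains the optimal exponent with doubly exponential stepsize decay. With $N$ clients in dimension $d$, the number of clients that must be contacted to reach error $\epsilon\le\zeta^2/\mu$ is
$$\Theta\Big(\min\Big\{N,\frac{\zeta^2}{\mu\epsilon}\Big\}+\log\log\min\{\kappa,d,N\}\Big),$$
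even if each of them uploads its entire loss function. Reading clients as samples, this also determines the sample complexity of smooth stochastic convex optimization with bounded gradient variance. In particular, bounded variance alone does not make a strongly convex problem learnable.

## 1 Introduction

In federated learning, a server coordinates $N$ clients to minimize
$$F(x)=\frac1N\sum_{i\in[N]}F_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
A standard way to limit the disagreement among clients is to require
$$\sup_x\ \frac1N\sum_{i\in[N]}\|\nabla F_i(x)-\nabla F(x)\|^2\le\zeta^2. \tag{2}$$

Anonymous (2021) works under (2) and proposes two stages: FedAvg down to a heterogeneity floor, then accelerated minibatch SGD. Every client takes part in every round, so each round costs $N$ uploads. The published version (Hou et al., 2022) allows client sampling, but replaces the average in (2) by a maximum over clients. Under that stronger assumption, the minimizer of any single $F_i$ already has error at most $\zeta^2/(2\mu)$.

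Assumption (2) permits more. At each model, a few clients may disagree sharply with the rest, and which clients these are may depend on the model. This raises two questions. (1) How many clients must the server hear from? (2) How many rounds does it take to reach the floor with sampled clients?

The first question is also a basic statistical one. A random client is a random convex function, and (2) is the usual bounded-variance assumption. The first-order complexity of this problem is $O(\sqrt\kappa\log(\Delta/\epsilon)+\zeta^2/(\mu\epsilon))$, where $\Delta$ is the initial gap. It is natural to regard the first term as purely computational, and to expect that $O(\zeta^2/(\mu\epsilon))$ samples suffice when computation is free.

**This Work.** We show that this expectation is false, and find the missing term. A client that trains on its own loss can move toward exactly those models on which it is unrepresentative. A second client can repair most of the damage, but leaves a smaller error that neither of them can see. Every further repair needs a new client.

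**Contributions.**

- We give a stepsize schedule under which $R$ rounds of FedAvg have error proportional to $\kappa^{1/(2^R-1)}$ (Thm. 1).
- We prove that this exponent is optimal for every $R$ among all randomized first-order algorithms. With $n$ clients, the exponent $1/(2^n-1)$ is optimal among all algorithms of any kind (Thm. 2). This lower bound is our main technical result.
- We determine the number of clients needed, up to universal constants (Thm. 3), and deduce the sample complexity of smooth stochastic convex optimization (Cor. 1).

## 2 Model and Related Work

Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth, $\kappa=\beta/\mu$, and (2) holds with $\zeta>0$. We write $x^*$ and $F^*$ for the minimizer and minimum of $F$. Algorithms start at $0$, where $F(0)-F^*\le\Delta$. They know all these parameters and may be randomized. We use two models of access.

- An **$n$-client algorithm** adaptively chooses at most $n$ clients, sees their functions $F_i$ in full, and outputs a point. This covers every protocol in which at most $n$ distinct clients take part, whatever its computation and communication.
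- An **$R$-round first-order algorithm** chooses a cohort in each round. Each member makes $K$ adaptive queries to its own oracle, and all information is shared when the round ends. The oracle returns an unbiased gradient with variance at most $\sigma^2$. Our lower bound holds even for exact values and gradients.

The *client complexity* $n^*(\epsilon)$ is the least $n$ for which some $n$-client algorithm achieves $F(\hat x)-F^*\le\epsilon$ with probability at least $2/3$ on every instance.

### 2.1 Related Work

Table 1: Number of sampled clients needed under (2), up to constants, for large $N$ and $d$. Here $P=\zeta^2/(\mu\epsilon)\ge1$.

| Method/Analysis | Clients |
|---|---|
| AC-SA (Ghadimi & Lan, 2013) | $P+\sqrt\kappa\log(\Delta/\epsilon)$ |
| Minimizing the pooled loss (Liu & Tong, 2024) | $P+\kappa$ |
| Recursive regularization (Foster et al., 2019) | $P\cdot\mathrm{polylog}\,\kappa$ |
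| Classical lower bound | $P$ |
| **Multistage FedAvg and lower bound (Thm. 3)** | $P+\log\log\kappa$ |

**FedAvg.** FedAvg (McMahan et al., 2017) was analyzed under bounded heterogeneity by Woodworth et al. (2020). For full participation and large $K$, Patel et al. (2026) prove a rate under (2) that does not depend on $\beta$. Hou et al. (2022) reach the floor with sampled clients under their per-client bound. Thm. 2 shows that such guarantees fail when sampling is combined with (2).

**Sample complexity.** Convex problems with a given Lipschitz bound are learnable in any dimension, although empirical risk minimization can fail on them (Shalev-Shwartz et al., 2009; Feldman, 2016). Foster et al. (2019) separated sample complexity from oracle complexity under bounded variance. Their entry in Table 1 comes from converting their gradient-norm guarantee. We know of no earlier sample lower bound for the function value that grows with $\kappa$.

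**Multistage Algorithms.** Solving increasingly regularized subproblems on fresh samples is an established technique (Allen-Zhu, 2018; Foster et al., 2019; Feldman et al., 2020; Davis et al., 2021), and our upper bound belongs to this family. Its potential is a Moreau envelope, as in Davis & Drusvyatskiy (2019). Its middle phase is the linear decay known from last-iterate analyses (Zamani & Glineur, 2023; Defazio et al., 2023). Squaring schedules also produce exponents of this form in batched bandits (Perchet et al., 2016).

**Lower Bound.** To limit what a first-order method discovers in one round, we use the random rotations and flat regions of Woodworth & Srebro (2016). Those tools hide nothing from an algorithm that sees whole functions. The new ingredient is a tree of coordinates indexed by sequences of distinct clients.

## 3 Multistage Federated Minimization with Sampled Clients

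In a **FedAvg round with horizon $t$**, the server samples $M$ clients independently and uniformly. Each takes $K$ SGD steps of size $t/K$ from the current model, and the server averages their final iterates. Our schedules change only $t$ from one round to the next.

### 3.1 Reaching the heterogeneity floor

**Intuition:** Take $\mu=\zeta=1$. A round with horizon $t$ ends about $t$ away from a good point. A fresh client with horizon $t'$ repairs this displacement at a cost of about $t^2/t'$ in the objective. So $t'$ can be as small as $t^2$. Once the horizon falls to $1/\beta$, the remaining displacement is harmless.

**Theorem 1** (Informal version of Thm. 4 in Appendix). *For large enough $K$, there is a schedule of $R$ FedAvg rounds whose last iterate satisfies*
$$\mathbb EF(\hat x)-F^*\le\frac{\zeta^2}{\mu}\Big(12+\frac{27}{M}\,\kappa^{1/(2^R-1)}\Big).$$

(Proof in App. B.) One, two and three rounds give $\kappa$, $\kappa^{1/3}$ and $\kappa^{1/7}$.

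To see why nothing better is possible, suppose the true descent direction is $e_\varnothing$. Client 1 sees it tilted slightly along a direction $e_1$. Every other client penalizes $e_1$ steeply. Client 1 does not, and (2) barely notices one exception in a large population.

Client 2 can report this penalty, but its copy is tilted along a new direction $e_{12}$. That direction is penalized still more steeply by everyone except clients 1 and 2. The pattern continues, so removing each error creates the next one.

**Theorem 2** (Informal version of Thm. 5 in Appendix). *Let*
$$\epsilon=\frac{\zeta^2}{\mu}\cdot\frac{\kappa^{1/(2^k-1)}}{1000\,n}.$$
*Suppose $\epsilon\ge\zeta^2/\mu$, $\Delta\ge3\epsilon$, and $N,d$ are large enough. Each of the following has error above $\epsilon$ with probability at least $2/5$ on some instance:*

*(a) any $n$-client algorithm, if $k=n$;*

*(b) any $k$-round first-order algorithm that contacts at most $n$ distinct clients.*

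(Proof in App. C.) With $k=R$ and $n=MR$, Thms. 1 and 2 agree up to a factor $O(R)$ in this regime. The hard instance has initial gap at most $3\epsilon$. So for any $\zeta>0$, however small, no fixed number of clients guarantees even a threefold reduction of the initial error uniformly in $\kappa$.

### 3.2 Client complexity

**Theorem 3.** *Let $\epsilon\le\min\{\zeta^2/\mu,\Delta/1000\}$ and $\chi=\max\{4,\min\{\kappa,d,N\}\}$. Then, with universal constants,*
$$n^*(\epsilon)=\Theta\Big(\min\Big\{N,\frac{\zeta^2}{\mu\epsilon}\Big\}+\log_2\log_2\chi\Big).$$
*If $\zeta^2/(\mu\epsilon)$ is fixed and $\chi\to\infty$, then $n^*(\epsilon)=(1+o(1))\log_2\log_2\chi$.*

(Proof in App. D.) The upper bounds involving $\log\log\kappa$ and $\log\log N$ are attained by plain FedAvg with one client per round. They therefore also count uploaded vectors. The bound involving $\log\log d$ uses one final sampling step.

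**Corollary 1.** *Let $f(\cdot;z)$ be $\beta$-smooth losses on $\mathbb R^d$ whose gradients have variance at most $\zeta^2$ at every point. A learner observes i.i.d. losses in full and must reach excess risk $\epsilon$ with probability $2/3$. Its minimax sample complexity is as follows, where arguments of $\log\log$ below $4$ are replaced by $4$.*

*(a) For $\mu$-strongly convex losses and $\epsilon$ as in Thm. 3, it is*
$$\Theta\big(\zeta^2/(\mu\epsilon)+\log\log\min\{\kappa,d\}\big).$$

*(b) For convex losses with $\|x^*\|\le D$ and $\epsilon\le\min\{\zeta D,\beta D^2\}/2000$, it is*
$$\Theta\big(\zeta^2D^2/\epsilon^2+\log\log\min\{\beta D^2/\epsilon,d\}\big).$$

A simpler strategy would be to fix a cohort and run a full-participation algorithm on it until convergence. This needs polynomially many clients.

**Proposition 1.** *For every $n\ge1$ and $\kappa>1$ there is an instance on which, for every set $A$ of $n$ clients, the minimizer of $\sum_{i\in A}F_i$ has error at least $\frac{\kappa-1}{128n^3}\cdot\frac{\zeta^2}{\mu}$.*

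(Proof in App. E.)

## 4 Conclusion

Under mean-square heterogeneity, the condition number has a statistical cost of $\log\log\kappa$ clients, and a multistage stepsize schedule pays no more than that. The cost is numerically small, and our hard instances need large $N$ and $d$. Its importance is that it cannot be removed, and that a bounded number of rounds or a pooled cohort pays polynomially in $\kappa$. We leave open the factor $O(R)$ between Thms. 1 and 2.

## A Technicalities

For $T>0$ define the Moreau envelope
$$\Psi_T(x)=\min_u\Big\{F(u)-F^*+\frac{\|x-u\|^2}{2T}\Big\}.$$
It is nonnegative and $1/T$-smooth. The minimizing $u$ satisfies $\nabla F(u)=(x-u)/T$, so smoothness of $F$ gives $F(x)\le F(u)+(2+\beta T)\|x-u\|^2/(2T)$. Hence
$$F(x)-F^*\le3\Psi_T(x)\qquad\text{if }T\le1/\beta. \tag{3}$$

Consider a round started at a fixed point $x$. Let $i$ be a uniformly random client and $y$ its final local iterate. Put $\bar y=\mathbb Ey$ and $\rho^2=\mathbb E\|y-\bar y\|^2$. The new server model $x^+$ has mean $\bar y$ and variance $\rho^2/M$.

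Convexity of $F_i$ and $\mathbb E(y-\bar y)=0$ give
$$\mathbb EF_i(y)\ge F(\bar y)+\mathbb E\langle\nabla F_i(\bar y)-\nabla F(\bar y),y-\bar y\rangle\ge F(\bar y)-\zeta\rho. \tag{4}$$
Here (2) applies because $\bar y$, unlike $y$, does not depend on $i$.

Lemmas 1–3 do not use strong convexity. They assume that each round satisfies $K\ge(1+\beta t)(1+\sigma^2/\zeta^2)$.

**Lemma 1.** *We have $\rho\le2t\zeta$, and for every fixed $u$,*
$$\mathbb EF_i(y)+\frac{\mathbb E\|y-u\|^2}{2t}\le F(u)+\frac{\|x-u\|^2}{2t}+\frac{t\zeta^2}{2}, \tag{5}$$
$$F(\bar y)+\frac{\|\bar y-u\|^2}{2t}\le F(u)+\frac{\|x-u\|^2}{2t}+t\zeta^2. \tag{6}$$

*Proof.* Let $\eta=t/K\le1/\beta$, and let $y_0,\dots,y_K$ be the local iterates. Let $z_\ell$ be the iterates of exact gradient descent on $F$ from $x$ with stepsize $\eta$, and put $h_\ell^2=\mathbb E\|y_\ell-z_\ell\|^2$. The map $I-\eta\nabla F_i$ is nonexpansive, $z_\ell$ is deterministic, and the noise is conditionally centered. Therefore
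$$h_{\ell+1}^2\le(h_\ell+\eta\zeta)^2+\eta^2\sigma^2.$$
By induction $h_\ell\le\ell\eta\zeta+\sqrt\ell\,\eta\sigma$, so $\rho\le h_K\le2t\zeta$.

Now condition on $i$ and $y_\ell$, and write $g=\nabla F_i(y_\ell)$. Smoothness and convexity give
$$\mathbb EF_i(y_{\ell+1})\le F_i(y_\ell)-\tfrac\eta2\|g\|^2+\tfrac12\beta\eta^2\sigma^2,$$
$$\mathbb E\|y_{\ell+1}-u\|^2\le\|y_\ell-u\|^2-2\eta\big(F_i(y_\ell)-F_i(u)\big)+\eta^2(\|g\|^2+\sigma^2).$$
Add $1/(2\eta)$ times the second inequality to the first. Then use the first inequality for the remaining steps and take full expectations:
$$\mathbb EF_i(y_K)-F(u)\le\frac{\mathbb E\|y_\ell-u\|^2-\mathbb E\|y_{\ell+1}-u\|^2}{2\eta}+\frac{\eta\sigma^2}{2}(1+\beta t).$$
Averaging over $\ell$ gives (5). Inequality (6) follows from (4) and (5), because $\zeta\rho\le t\zeta^2/2+\rho^2/(2t)$ and $\mathbb E\|y-u\|^2=\|\bar y-u\|^2+\rho^2$. □

**Lemma 2.** *If $0<t\le T$, $T'>0$ and $T'\ge T-t$, then*
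$$\mathbb E\Psi_{T'}(x^+)\le\Psi_T(x)+\zeta^2t^2\Big(\frac1T+\frac{2}{MT'}\Big).$$

*Proof.* Let $u$ attain $\Psi_T(x)$ and put $\alpha=t/T$. Use the point $\alpha\bar y+(1-\alpha)u$ in the definition of $\Psi_{T'}(\bar y)$. Since $(1-\alpha)^2/T'\le1/T=\alpha/t$, convexity and (6) give
$$\Psi_{T'}(\bar y)\le\alpha\Big(F(\bar y)+\frac{\|\bar y-u\|^2}{2t}\Big)+(1-\alpha)F(u)-F^*\le\Psi_T(x)+\frac{t^2\zeta^2}{T}.$$
Smoothness gives $\mathbb E\Psi_{T'}(x^+)\le\Psi_{T'}(\bar y)+\rho^2/(2MT')$, and $\rho\le2t\zeta$. □

**Lemma 3** (Squaring schedule). *Let $T_0>0$, $0<\gamma\le1$ and $T_j=2^{-j}\gamma^{2^j-1}T_0$. Starting from $x$, run $J\ge0$ rounds with horizons $T_0,\dots,T_{J-1}$. The result $x'$ satisfies*
$$\mathbb E\Psi_{T_J}(x')\le\Psi_{T_0}(x)+\zeta^2T_0\Big(2+\frac8{M\gamma}\Big).$$

*Proof.* In round $j$, apply Lemma 2 with $t=T=T_{j-1}$ and $T'=T_j$. Sum the errors using $\sum_jT_{j-1}\le2T_0$ and $T_{j-1}^2/T_j=2^{2-j}T_0/\gamma$. □

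**Lemma 4** (Opening round). *Start at $0$ and use the local stepsize $\eta=\beta^{-1}\min\{1,\zeta^2/(12\sigma^2)\}$. Suppose that, for a large enough universal constant $C$,*
$$K\ge C\kappa(1+\sigma^2/\zeta^2)\log\big(2\kappa(1+\mu\Delta/\zeta^2)\big). \tag{7}$$
*Then $\mathbb E\|y-x^*\|^2\le2\zeta^2/\mu^2$, and for every $T>0$,*
$$\mathbb E\Psi_T(x^+)\le\frac{2\zeta^2}{\mu}+\frac{\zeta^2}{\mu^2MT}.$$

*Proof.* Let $x_i^*$ minimize $F_i$. Strong convexity and (2) give $\mathbb E\|x_i^*-x^*\|^2\le\zeta^2/\mu^2$ and $\|x^*\|^2\le2\Delta/\mu$. The map $I-\eta\nabla F_i$ is $(1-\eta\mu)$-Lipschitz, so
$$\mathbb E\|y-x_i^*\|^2\le(1-\eta\mu)^K\,\mathbb E\|x_i^*\|^2+\frac{\eta\sigma^2}{\mu}\le\frac{\zeta^2}{6\beta\mu}.$$
The first claim follows because $(1+1/\sqrt6)^2\le2$. In particular $\rho^2\le2\zeta^2/\mu^2$.

Smoothness gives $\mathbb EF_i(y)\le\mathbb EF_i(x_i^*)+\zeta^2/(12\mu)\le F^*+\zeta^2/(12\mu)$. By (4), $\Psi_T(\bar y)\le F(\bar y)-F^*\le2\zeta^2/\mu$. Passing from $\bar y$ to $x^+$ adds at most $\rho^2/(2MT)$. □

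All later horizons are at most $2/\mu$, so (7) also implies the condition on $K$ in Lemmas 1–3.

For the lower bounds, the next lemma extends a heterogeneity bound from a ball to the whole space.

**Lemma 5.** *Fix $a,b>0$. For a differentiable convex function $g$, put*
$$\tilde g(x)=\min_{\|y\|\le a}\Big\{g(y)+\frac b2\|x-y\|^2\Big\}.$$
*Then $\tilde g$ is convex and $b$-smooth. Let $g_s$ be a random function of this kind and $g_\circ$ a fixed one. If $\mathbb E\|\nabla g_s(y)-\nabla g_\circ(y)\|^2\le v$ whenever $\|y\|\le a$, then $\nabla\tilde g_s(x)$ has variance at most $v$ at every $x\in\mathbb R^d$.*

*Proof.* The function $\tilde g$ is a Moreau envelope, with gradient $b(x-y)$ at the minimizer $y$. Let $y_s,y_\circ$ be the minimizers for $g_s,g_\circ$. Adding their optimality conditions and using monotonicity of $\nabla g_s$ gives
$$b\|y_s-y_\circ\|^2\le\langle\nabla g_s(y_s)-\nabla g_\circ(y_\circ),y_\circ-y_s\rangle\le\langle\nabla g_s(y_\circ)-\nabla g_\circ(y_\circ),y_\circ-y_s\rangle.$$
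Thus $\|\nabla\tilde g_s(x)-\nabla\tilde g_\circ(x)\|\le\|\nabla g_s(y_\circ)-\nabla g_\circ(y_\circ)\|$, and $y_\circ$ does not depend on $s$. A variance is at most the mean squared distance to any fixed vector. □

## B Proof of Thm. 1

**Theorem 4** (Formal version of Thm. 1). *Assume (7) and put $E=\kappa^{1/(2^R-1)}$. Run the opening round, followed by rounds $r=2,\dots,R$ with horizons $t_r=2^{2-r}E^{1-2^{r-1}}/\mu$. The last iterate satisfies*
$$\mathbb EF(\hat x)-F^*\le(12+27E/M)\,\zeta^2/\mu.$$

*Proof.* The later rounds form the schedule of Lemma 3 with $T_0=1/(\mu E)$, $\gamma=E^{-2}$ and $J=R-1$. Its final scale satisfies $T_J\le E^{-(2^R-1)}/\mu=1/\beta$. By Lemmas 3 and 4,
$$\mathbb E\Psi_{T_J}(\hat x)\le\frac{\zeta^2}{\mu}\Big(2+\frac EM+\frac2E+\frac{8E}{M}\Big)\le\frac{\zeta^2}{\mu}\Big(4+\frac{9E}M\Big).$$
Now apply (3). □

## C Proof of Thm. 2

**Theorem 5** (Formal version of Thm. 2). *Let $n,k\ge1$ be integers, $\epsilon\ge\zeta^2/\mu$ and $\Delta\ge3\epsilon$. Put*
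$$\kappa_0=(1000\,n\mu\epsilon/\zeta^2)^{2^k-1},$$
*and suppose $\kappa\ge\kappa_0$ and $N\ge\kappa_0^3$.*

*(a) If $k=n$ and $d\ge\kappa_0^{4n}$, every $n$-client algorithm has error above $\epsilon$ with probability at least $1/2$ on some instance.*

*(b) For every finite $K$ and all large enough $d$, every $k$-round first-order algorithm that contacts at most $n$ distinct clients has error above $\epsilon$ with probability at least $2/5$ on some instance.*

*Proof.* The rescaling $F_i\mapsto(\zeta^2/\mu)F_i(\mu\,\cdot/\zeta)$ lets us assume $\mu=\zeta=1$.

**Step 1: Parameters.** Put $a=\sqrt{3\epsilon}\ge1$, $L_0=a$, and
$$\tau_j=\frac{2^{-j-2}}{L_j},\qquad L_{j+1}=\frac{\sqrt n\,L_j}{\tau_j}\qquad(0\le j<k).$$
Let $\tau_k=0$, $L=L_k$, and
$$b=\frac{16L^2}{a^2},\qquad\delta=\frac{a^2}{100L},\qquad m=\lceil72k^3b^2a^2\rceil,\qquad\lambda=\sqrt{2k/m}.$$
We have $\tau_j\le1/4$, $L_{j+1}\ge4L_j$, $ba\ge16L$ and $\lambda\le1/(6kba)$. Hence
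$$\sum_jL_j\le\tfrac43L,\quad\sum_jL_j^2\le\tfrac{16}{15}L^2,\quad\sum_j\tau_jL_j\le\tfrac12,\quad2kba\lambda\le\tfrac13,\quad\tfrac43L\lambda\le\tfrac1{72}. \tag{8}$$

The numbers $\omega_j=2^{j+3}\sqrt nL_j$ satisfy $\omega_{j+1}=\omega_j^2$ and $\omega_0^2=192n\epsilon$. It follows that
$$1+b=1+16\cdot4^{-k}(192n\epsilon)^{2^k-1}\le\kappa_0.$$
Since $216k^3\epsilon\le\kappa_0$, we also have $m\le\kappa_0^3\le N$.

**Step 2: The instance.** Divide the clients into $m$ *types*, each containing at most a fraction $2/m$ of them. Below, $\mathbb E_s$ averages over the type $s$ of a uniformly random client.

A *word* is a sequence of at most $k$ distinct types. The empty word is $\varnothing$, and $ws$ is $w$ followed by $s$. The number of words is $d_0\le2m^k\le\kappa_0^{4k}$. Index $d_0$ of the coordinates of $\mathbb R^d$ by words. Let $P_jx$ be the restriction of $x$ to words of length $j$. For each type $s$, define a distorted restriction by
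$$(Z_j^sx)_w=\begin{cases}x_w-\tau_jx_{ws}&\text{if }s\notin w,\\0&\text{if }s\in w,\end{cases}\qquad|w|=j.$$
For $j=k$ the term $\tau_kx_{ws}$ is absent. Note that $\|Z_j^s\|\le1+\tau_j$.

Let $H_0(z)=-az$ on $\mathbb R$. For $1\le j\le k$, let
$$H_j(z)=\max_{\|p\|\le L_j}\Big\{\langle p,z\rangle-\delta\|p\|-\frac{\|p\|^2}{2b}\Big\}.$$
Every $H_j$ is convex, $L_j$-Lipschitz and $b$-smooth. For $j\ge1$ it is nonnegative, vanishes when $\|z\|\le\delta$, and satisfies
$$H_j(z)\ge L_j\|z\|-L_j\delta-L_j^2/(2b). \tag{9}$$

Using the envelope of Lemma 5, give the clients of type $s$ the loss
$$F_s(x)=\tfrac12\|x\|^2+\tilde g_s(x),\qquad g_s(x)=\sum_{j=0}^kH_j(Z_j^sx).$$
This loss is $1$-strongly convex and $(1+b)$-smooth. We compare $g_s$ with $g_\circ(x)=\sum_jH_j(P_jx)$.

**Step 3: The heterogeneity is at most 1.** Write $Z_j^s=P_j-Q_j^s-\tau_jV_j^s$. Here $Q_j^s$ keeps the words of length $j$ that contain $s$. The map $V_j^s$ has $(V_j^sx)_w=x_{ws}$ for $s\notin w$ and is zero otherwise, with $V_k^s=0$.

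Let $x^{[s]}$ be the restriction of $x$ to words containing $s$. A word contains at most $k$ types, so for every fixed $x$,
$$\|Z_j^sx-P_jx\|\le\|x^{[s]}\|,\qquad\mathbb E_s\|x^{[s]}\|^2\le\lambda^2\|x\|^2. \tag{10}$$

Fix $\|y\|\le a$, and put $p_j=\nabla H_j(P_jy)$ and $p_j^s=\nabla H_j(Z_j^sy)$. Since $p_0^s=p_0$,
$$\nabla g_s(y)-\nabla g_\circ(y)=\sum_{j\ge1}(Z_j^s)^\top(p_j^s-p_j)-\sum_j(Q_j^s)^\top p_j-\sum_j\tau_j(V_j^s)^\top p_j. \tag{11}$$
We bound the root mean square over $s$ of each sum.

- The first is at most $2kba\lambda$, by smoothness and (10).
- The second is at most $\lambda\sum_jL_j$, by (10) applied to the fixed vectors $P_j^\top p_j$.
- The third is at most $\sum_j\tau_jL_j$, for every $s$.

By (8), the total is at most $\frac13+\frac1{72}+\frac12<1$. Lemma 5 now gives (2) on all of $\mathbb R^d$.

**Step 4: Values of the objective.** For every $s$ we have $\tilde g_s(ae_\varnothing)\le g_s(ae_\varnothing)=-a^2$. Therefore
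$$F^*\le-a^2/2. \tag{12}$$

For a lower bound on $F$, note that $g_s$ has Lipschitz constant at most $\frac43L+\frac12\le\frac32L$. So everywhere
$$\tilde g_s\ge g_s-\frac{9L^2}{8b}=g_s-\frac{9a^2}{128}.$$
By (8) and (10), $\mathbb E_sg_s(x)\ge g_\circ(x)-\|x\|/72$. Combining these facts with (9) gives
$$F(x)\ge\frac{\|x\|^2}2-\frac{\|x\|}{72}-ax_\varnothing+\sum_{j\ge1}L_j\|P_jx\|-a^2\Big(\frac9{128}+\frac1{75}+\frac1{30}\Big). \tag{13}$$
The last bracket is less than $0.12$. In particular $F^*\ge-\frac12(a+\frac1{72})^2-0.12a^2\ge-a^2$. Since $F(0)\le0$, the initial gap is at most $a^2=3\epsilon$. The instance and all its rotations are therefore admissible.

**Step 5: A direction that $n$ clients cannot see.** For a set $A$ of at most $n$ types, define $\nu^A\in\mathbb R^d$ by
$$\nu^A_w=\prod_{j<|w|}\tau_j^{-1}\quad\text{if every letter of }w\text{ lies in }A.$$
All its other coordinates are zero. In particular $\nu^A_\varnothing=1$. This vector has two properties.

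*(i) If $s\in A$, then $Z_j^s\nu^A=0$ for all $j<k$. If $k=n$, the same holds for $j=k$.*

Let $|w|=j<k$ and $s\notin w$. If all letters of $w$ lie in $A$, then $\nu^A_w=\tau_j\nu^A_{ws}$. Otherwise both coordinates vanish. For $j=k=n$, a word of length $n$ that omits $s$ must contain a letter outside $A$, so $\nu^A_w=0$.

*(ii) If $\langle\nu^A,x\rangle\le0$, then $F(x)-F^*>\epsilon$.*

There are at most $n^j$ words of length $j$ over $A$, so
$$a\|P_j\nu^A\|\le a\,n^{j/2}\prod_{l<j}\tau_l^{-1}=L_j.$$
Thus $\langle\nu^A,x\rangle\le0$ implies $ax_\varnothing\le\sum_{j\ge1}L_j\|P_jx\|$. Then (13) gives $F(x)\ge-10^{-4}-0.12a^2\ge-a^2/8$. By (12), the error is at least $3a^2/8>\epsilon$.

**Step 6: Proof of (a).** Draw a Haar-distributed orthogonal matrix $O$, and give the clients the losses $F_s(O^\top\cdot)$. Fix the algorithm's random seed. Let $\Omega_A$ be the set of $O$ for which the set of contacted types is exactly $A$. Let $J_A$ be the reflection that negates $\nu^A$.

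By (i), each $g_s$ with $s\in A$ is invariant under $J_A$. So is $F_s$, because the ball and the quadratic terms are invariant under orthogonal maps. Hence, for $O\in\Omega_A$, the algorithm runs identically on $O$ and $OJ_A$. It contacts the same clients and returns the same point $\hat x$.

The map $O\mapsto OJ_A$ therefore preserves $\Omega_A$. It also preserves Haar measure and negates $\langle\nu^A,O^\top\hat x\rangle$. By (ii), the error exceeds $\epsilon$ on at least half the measure of $\Omega_A$. Summing over $A$ and averaging over the seed gives failure probability at least $1/2$. Some fixed $O$ attains at least this value.

**Step 7: Proof of (b).** Consider a modified run in which the queries of round $r$ are answered with $g_s$ replaced by
$$g_s^r=\sum_{j<r}H_j(Z_j^s\,\cdot).$$
Only levels $j<k$ occur. So (i) and the argument of Step 6 apply, and the modified run has error above $\epsilon$ on the true objective with probability at least $1/2$. It remains to show that the modified and true runs coincide with probability at least $9/10$.

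Consider a query by a client of type $s$ in round $r$ of the modified run. Call a word *exposed* if it has length less than $r$, or has length $r$ and ends in $s$. Call the other words *hidden*. Let $y$ be the minimizer that defines $\tilde g_s^r$ at the rotated query.

Given the seed, the earlier rounds and the type $s$ are determined by the columns $Oe_w$ with $|w|<r$. The query and the vector $Oy$ are then determined by the exposed columns. Conditionally on those columns, each hidden column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Since $y_w=\langle Oe_w,Oy\rangle$ and $\|y\|\le a$,
$$\mathbb E\sum_{w\text{ hidden}}y_w^2\le\frac{a^2d_0}{d-d_0}.$$
There are at most $nkK$ queries. For large $d$, Markov's inequality and a union bound show that, with probability at least $9/10$, this sum is at most $\delta^2/4$ at every query.

For $j\ge r$, the map $Z_j^s$ reads only hidden coordinates. On the event just described, $\|Z_j^sy\|\le\delta$ for all such $j$, so $g_s(y)=g_s^r(y)$. Because $g_s\ge g_s^r$ everywhere, $y$ is also the minimizer defining $\tilde g_s$. The true oracle therefore returns the same value and gradient. By induction over the queries, the two runs coincide. □

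**Remark.** Light tails do not remove the dependence on $\kappa$. The construction works for every larger $m$, with $N$ and $d$ increased accordingly. The first two sums in (11) stay bounded as $m\to\infty$ and tend to zero in mean square, uniformly over the ball. For large $m$, the proof of Lemma 5 then gives $\mathbb E_s\exp(\|\nabla F_s(x)-\nabla F(x)\|^2/2)\le2$ at every $x$.

## D Proof of Thm. 3 and Cor. 1

### D.1 Upper bound

Contacting all $N$ clients always suffices. Put
$$q=\lceil1000\zeta^2/(\mu\epsilon)\rceil,\qquad J=\lceil\log_2\log_2\chi\rceil.$$
We show that $2q+J+1$ sampled clients also suffice. Take $M=1$ and $K$ as in (7).

**Phase 1.** Run the opening round, then $q$ rounds with horizons $2/(\mu r)$ for $r=1,\dots,q$. Strong convexity, (6) with $u=x^*$, and $\rho\le2t\zeta$ give
$$\mathbb E\|x^+-x^*\|^2\le\frac{\|x-x^*\|^2}{1+\mu t}+6t^2\zeta^2.$$
Let $v_r$ be the mean squared distance to $x^*$ after $r$ of these rounds, in units of $\zeta^2/\mu^2$. Then $v_0\le2$ and $v_r\le\frac r{r+2}v_{r-1}+24/r^2$. Hence
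$$(r+1)(r+2)v_r\le r(r+1)v_{r-1}+144,$$
which gives $v_q\le144/q$. The model now satisfies $\mathbb E\Psi_{1/\mu}\le72\zeta^2/(\mu q)\le0.072\epsilon$.

**Phase 2.** For $j=q-1,\dots,1$, run one round and apply Lemma 2 with
$$T=\frac{(j+1)^2}{\mu q^2},\qquad T'=\frac{j^2}{\mu q^2},\qquad t=T-T'.$$
Each round adds at most $3\zeta^2t^2/T'\le27\zeta^2/(\mu q^2)$ to the potential. The phase adds at most $0.027\epsilon$.

**Phase 3.** Run $J$ rounds of Lemma 3 with $T_0=1/(\mu q^2)$ and $\gamma=1/q$. This adds at most $9\zeta^2/(\mu q)\le0.009\epsilon$. Since $q^{2^J}\ge\chi$, the resulting model $x$ and scale $T=T_J$ satisfy
$$\mathbb E\Psi_T(x)\le0.108\epsilon,\qquad T\le\frac1{\mu q\chi},\qquad\chi T\zeta^2\le0.001\epsilon. \tag{14}$$

At least one of the following three cases applies.

**Case $\kappa\le\chi$.** Output $x$. By (3), its expected error is at most $0.324\epsilon$. Markov's inequality bounds the failure probability by $1/3$.

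**Case $N\le\chi$.** Run one more round with horizon $T$ and output $y$. By (2), each $F-F_i$ is $\sqrt N\zeta$-Lipschitz. These differences average to zero at $\bar y$. Conditionally on $x$, (5) therefore gives
$$\mathbb EF(y)-F^*\le\mathbb EF_i(y)-F^*+\sqrt N\zeta\rho\le\Psi_T(x)+\big(\tfrac12+2\sqrt N\big)T\zeta^2.$$
By (14), the expected error is at most $0.111\epsilon$, and Markov's inequality applies again.

**Case $d\le\chi$.** We finish with a regularized Gibbs sample, a device used for privacy by Gopi et al. (2022). Put $\vartheta=25T\zeta^2$. For a convex function $g$, let $\pi_g$ have density proportional to $e^{-U_g}$, where
$$U_g(y)=\frac1\vartheta\Big(g(y)+\frac{\|y-x\|^2}{2T}\Big).$$
Draw one more client $i$ and output a sample from $\pi_{F_i}$.

The Bakry–Émery (1985) inequality states that if $\pi\propto e^{-U}$ with $U$ $c$-strongly convex, then
$$\mathrm{KL}(\pi'\|\pi)\le\frac1{2c}\,\mathbb E_{\pi'}\|\nabla\log(\pi'/\pi)\|^2.$$
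Apply it with $c=1/(T\vartheta)$. Since $\pi_F$ does not depend on $i$, (2) gives
$$\mathbb E_i\,\mathrm{KL}(\pi_F\|\pi_{F_i})\le\frac{T\zeta^2}{2\vartheta}=\frac1{50}.$$
By Pinsker's inequality, the mean total variation distance is at most $0.1$.

Let $u$ minimize $U_F$. Convexity and integration by parts give
$$\mathbb E_{\pi_F}U_F-U_F(u)\le\mathbb E_{\pi_F}\langle\nabla U_F(y),y-u\rangle=d.$$
So a sample from $\pi_F$ has expected error at most $\mathbb E\Psi_T(x)+d\vartheta\le0.133\epsilon$. The actual output fails with probability at most $0.133+0.1<1/3$.

### D.2 Lower bound

**The log log term.** Apply Thm. 5(a) with heterogeneity $\sqrt{\mu\epsilon}\le\zeta$. It shows that $n\ge1$ clients are insufficient whenever $\chi\ge(1000n)^{4n2^n}$. Any sufficient $n\ge1$ therefore satisfies
$$\log_2\log_2\chi<n+\log_2\big(4n\log_2(1000n)\big). \tag{15}$$

**The statistical term.** This is the classical Gaussian argument, adapted to a finite population. Rescale so that $\mu=1$. Put $v=50\epsilon$ and $p=\min\{N,\zeta^2/(20v)\}$. Let
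$$F_i(x)=\tfrac12\|x-\theta_ie_1\|^2,\qquad\theta_i=\theta+\xi_i,$$
where $\theta\sim\mathcal N(0,v)$ and $\xi_i\sim\mathcal N(0,pv)$ are independent.

The left side of (2) has mean at most $\zeta^2/20$, and the initial gap has mean at most $v\le\Delta/20$. So the instance is admissible with probability at least $0.9$.

After $n\le p/2$ clients are observed, $\theta$ has posterior variance at least $2v/3$. The average $\bar\theta$ of all $\theta_i$ is then conditionally Gaussian, with variance at least $(1-n/N)^2\cdot2v/3\ge v/6$. Success requires estimating $\bar\theta$ to within $\sqrt{2\epsilon}$, which has probability at most $\sqrt{24\epsilon/(\pi v)}<0.4$. Since $0.4/0.9<2/3$, we conclude that $n^*>p/2$. In particular $n^*\ge1$.

This bound, (15) and App. D.1 prove both assertions of Thm. 3. □

### D.3 Proof of Cor. 1

Outside the case $N\le\chi$, App. D.1 uses only independent draws and the variance bound. It therefore applies to any distribution of losses. Conversely, a learner with $n$ i.i.d. samples from a finite population is an $n$-client algorithm. Taking $N$ large proves (a).

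For the upper bound in (b), set the schedule parameter to $\mu=\epsilon/(10D^2)$ and let $\kappa=\beta/\mu$. Then $\Psi_{1/\mu}(0)\le0.05\epsilon$, so Phase 1 can be skipped. The remaining steps do not use strong convexity.

For the lower bound in (b), apply (a) with $\mu=2000\epsilon/D^2$ and $\Delta=1000\epsilon$. The hypothesis on $\epsilon$ gives $\mu\le\beta$ and $\epsilon\le\zeta^2/\mu$. Every such instance has $\|x^*\|^2\le2\Delta/\mu=D^2$. □

## E Proof of Prop. 1

Assume $\mu=\zeta=1$. Put $b=\kappa-1$, $r=\sqrt{n-1}/(2n)$ and $d=N\ge\max\{2n,4b^2\}$. Using Lemma 5 with radius $a=1$, define
$$g_\circ(y)=\tfrac b2(\|y\|-r)_+^2,\qquad g_i(y)=g_\circ(y-y_ie_i),\qquad F_i(x)=\tfrac12\|x\|^2-\tfrac12x_i+\tilde g_i(x).$$
Because $g_\circ$ is radial, $\nabla g_i(y)=\nabla g_\circ(y-y_ie_i)$. Hence $\|\nabla g_i(y)-\nabla g_\circ(y)\|\le b|y_i|$, whose root mean square over $i$ is at most $b/\sqrt N\le1/2$ on the unit ball. The linear terms contribute at most another $1/2$, so (2) holds.

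Let $|A|=n$ and $\hat x=\frac1{2n}\sum_{i\in A}e_i$. This point minimizes the quadratic and linear part of $\sum_{i\in A}F_i$. For $i\in A$, the nonnegative function $\tilde g_i$ vanishes at $\hat x$. So $\hat x$ is the pooled minimizer.

Put $h=\|\hat x\|-r\ge1/(4n^{3/2})$. For $i\notin A$,
$$\tilde g_i(\hat x)\ge\min_{z\ge0}\Big\{\tfrac b2(h-z)_+^2+\tfrac b2z^2\Big\}=\frac{bh^2}4\ge\frac b{64n^3}.$$
At least half of the clients lie outside $A$, and $F^*\le F(0)=0$. Therefore
$$F(\hat x)-F^*\ge\frac1{8n}-\frac1{4N}+\frac b{128n^3}\ge\frac{\kappa-1}{128n^3}.\qquad\square$$
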